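# Linear autoencoders under the Hamming distance and their approximation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well linear autoencoders over finite fields can be trained in polynomial time. Over any field, we give a randomized polynomial time algorithm that finds an autoencoder with $p$ hidden units whose Hamming distortion is at most $3(p+1)^2$ times the optimum. Over every finite field, we prove that the factor $p^{2-\epsilon}$ is NP-hard. More generally, when $t-1$ additional hidden units are allowed, the best achievable factor is $\max(p,p^2/t)$, up to $p^{\epsilon}$. The algorithm also competes with nonlinear encoders. It therefore approximates matrix rigidity, or $\ell_0$ low-rank approximation, within $O(p^2)$ with no increase in rank. Over GF(2) this is optimal too, if learning parity with low noise is hard. The analysis rests on an analogue of the Eckart–Young theorem, in which singular values are replaced by ratios between numbers of nonsingular submatrices.

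**Keywords** Autoencoders · Finite fields · Matrix rigidity · Matroids · Approximation algorithms

**Mathematics Subject Classification (2020)** 68T05 · 68W25 · 68Q17

## 1 Introduction

A linear autoencoder compresses vectors of length $n$ to length $p$ with one linear map and reconstructs them with another. Over the reals with the squared Euclidean distance, the optimum is given by principal component analysis, and its distortion can be read from the singular values of the data [5]. Baldi [4] considered the same circuit over GF(2) with the Hamming distance, where exact optimization is NP-hard. He asked for efficient approximation algorithms, and for a theory covering the other finite fields.

The closest earlier work concerns the approximation of a matrix, in Hamming distance, by a matrix of rank $p$. Its optimal value is the rigidity of the matrix [23]. Approximation schemes exist for fixed $p$ [6,10,13], and factors $O(p)$ over GF(2) [11] and $O(p^2)$ over the reals [9] are obtained by enumerating all sets of $p$ columns. None of these algorithms is polynomial in $p$. In polynomial time, Bringmann, Kolev, and Woodruff [9] obtain a factor $O(p^2\log(n/p))$ by raising the rank to $O(p\log(n/p))$, and they leave the optimal factor open (see also [22]). On the negative side, the problem contains the minimum distance [6] and nearest codeword problems. The latter is now known to be NP-hard to approximate within an almost linear factor [21].

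Here we give what is, to our knowledge, the first polynomial time algorithm with a factor polynomial in $p$ and no increase in rank. For linear autoencoders over finite fields, we show that its exponent 2 is optimal. We also find the optimal exponent for every polynomial amount of overparameterization.

## 2 The linear autoencoder problem

### 2.1 Definitions

Let $\mathbb F$ be a field. The training vectors, which may repeat, are the columns of an $n\times m$ matrix $X$ over $\mathbb F$. The weight $wt$ of a vector or matrix is its number of nonzero entries. A linear autoencoder with $p$ hidden units consists of a $p\times n$ encoder $B$ and an $n\times p$ decoder $A$. Its distortion is $wt(X-ABX)$. Let

$$E_p(X)=\min_{A,B}\, wt(X-ABX),\qquad R_p(X)=\min_{\operatorname{rank}L\le p} wt(X-L).$$

The rigidity $R_p(X)$ is the optimal distortion when the decoder is linear and the encoder is an arbitrary function. Clearly $R_p(X)\le E_p(X)$. A matrix $L$ has the form $ABX$ exactly when its rank is at most $p$ and its rows lie in the row space of $X$.

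### 2.2 Main result

For positive integers $p$ and $t$, let $\gamma(p,t)=\max(p,\,p^2/t)$.

**Theorem 1** (Approximation complexity)

**(1) Algorithm.** *Let $\mathbb F$ be any field. Given $X$, $p$, and $t$, a randomized algorithm finds with probability at least $0.99$ a linear autoencoder with at most $p+t-1$ hidden units and distortion at most*

$$\frac{3(p+t)^2}{t}\,R_p(X).$$

*It uses a number of field and bit operations polynomial in $n$ and $m$, with an exponent independent of $p$ and $t$.*

**(2) Hardness.** *Fix a finite field $\mathbb F$, a real $\epsilon>0$, and a rational $\tau\ge0$, and let $t=\lceil p^\tau\rceil$. Given $X$, $p$, and $w$, it is NP-hard to distinguish between*

$$E_p(X)\le w\qquad\text{and}\qquad E_{p+t-1}(X)>p^{-\epsilon}\,\gamma(p,t)\,w .$$

Running the algorithm with $\min(p,t)$ in place of $t$ gives the factor $12\gamma(p,t)$. Thus the two bounds match up to $p^\epsilon$, unless NP = RP. With no additional units the best factor is essentially $p^2$. Doubling the hidden layer brings it down to $O(p)$, and no further polynomial widening improves the exponent.

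Part (1) is proved in Sects. 3 and 4, and part (2) in Sect. 5. Section 6 gives a conditional lower bound for $R_p$.

## 3 A spectrum for the Hamming distance

A *regular minor of order $s$* of $X$ is a pair $(I,J)$, consisting of $s$ row indices and $s$ column indices, such that $X_{I,J}$ is nonsingular. Let $N_s$ be the number of these pairs, with $N_0=1$. Define

$$\sigma_s=N_s/N_{s-1}\quad(1\le s\le \operatorname{rank}X),\qquad \sigma_s=0\quad(s>\operatorname{rank}X).$$

### 3.1 Known preliminary results

The regular minors of $X$ correspond to the bases of the column matroid of $[\mathrm{Id}_n\ X]$. The basis associated with $(I,J)$ consists of the columns $J$ of $X$ and the unit vectors with index outside $I$. We use two results from the theory of log-concave, or Lorentzian, polynomials [3,8].

**Fact 1** (Log-concavity; see [19, Theorem A]) *For every matrix over every field, $N_s^2\ge N_{s-1}N_{s+1}$ for all $s\ge1$.*

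**Fact 2** (Sampling; [2, Theorem 1.1] with [3]) *Give positive weights to the elements of a matroid of rank $n$. Let $\pi$ give each basis a probability proportional to the product of its weights. Consider the chain that deletes a uniformly random element of the current basis, and then moves to a basis containing the remaining elements, chosen with probability proportional to $\pi$. Started at $b$, it is within total variation distance $\eta$ of $\pi$ after $\lceil n\ln(1/(\eta\pi(b)))\rceil$ steps.*

### 3.2 Skeleton autoencoders

The *skeleton autoencoder* of a regular minor $(I,J)$ is given by

$$Bx=x_I,\qquad A=X_{*,J}\,X_{I,J}^{-1}.$$

**Lemma 1** *For $s\le\operatorname{rank}X$, the skeleton autoencoder of a uniformly random regular minor of order $s$ has expected distortion at most $(s+1)^2\sigma_{s+1}$.*

*Proof* The matrix $X-ABX$ vanishes on the rows $I$ and on the columns $J$. For $i\notin I$ and $j\notin J$, the Schur complement formula gives

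$$(X-ABX)_{ij}=\pm\frac{\det X_{I\cup\{i\},J\cup\{j\}}}{\det X_{I,J}}.$$

The distortion is therefore the number of regular minors of order $s+1$ containing $(I,J)$. Each regular minor of order $s+1$ contains at most $(s+1)^2$ of order $s$. Hence the $N_s$ distortions add up to at most $(s+1)^2N_{s+1}$. ∎

Lemma 1 is the counting version of an averaging argument used for volume sampling [12] and for skeleton approximation in the Frobenius norm [24]. In those settings the average is compared with the optimum through the singular value decomposition, which is not available here. Part (3) of the next theorem takes its place.

**Theorem 2** (Spectrum and distortion) *The following hold over any field, for all $p\ge0$ and $t\ge1$.*

**(1) Monotonicity.** $wt(X)=\sigma_1\ge\sigma_2\ge\cdots$.

**(2) Upper bound.** $E_p(X)\le(p+1)^2\,\sigma_{p+1}$.

**(3) Lower bound.** $R_p(X)\ge t\,\sigma_{p+t}/e$.

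*Proof* (1) This is Fact 1.

(2) If $p\ge\operatorname{rank}X$, both sides are zero. Otherwise apply Lemma 1.

(3) Let $s=p+t$. We may assume $s\le\operatorname{rank}X$. Write $X=L+Z$ with $\operatorname{rank}L\le p$ and $wt(Z)=w=R_p(X)$. For a regular minor $(I,J)$ of $X$ of order $s$, consider the polynomial

$$f(z)=\det(X_{I,J}-zZ_{I,J})=\det\big(L_{I,J}+(1-z)Z_{I,J}\big).$$

Expand the second determinant by multilinearity in the columns. Terms with more than $p$ columns from $L$ vanish, so $(1-z)^t$ divides $f$. Since $f(0)\ne0$, the degree $j$ of $f$ satisfies $t\le j\le s$.

By the Laplace expansion of the first determinant, the coefficient of $z^j$ is a signed sum of products $\det Z_{I_1,J_1}\det X_{I_2,J_2}$. The sum runs over the partitions $I=I_1\cup I_2$ and $J=J_1\cup J_2$ with $|I_1|=|J_1|=j$. One of these products is nonzero. Thus every regular minor of $X$ of order $s$ is the union of a regular minor of $Z$ of some order $j\ge t$ and a regular minor of $X$ of order $s-j$.

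A regular minor of $Z$ of order $j$ contains $j$ nonzero entries in distinct rows and columns, and these entries determine it. So $Z$ has at most $w^j/j!$ such minors. By (1), $N_{s-j}\le N_s\sigma_s^{-j}$. Therefore

$$N_s\le\sum_{j=t}^{s}\frac{w^j}{j!}\,N_{s-j}\le N_s\sum_{j\ge t}\frac{(w/\sigma_s)^j}{j!}.$$

If $w/\sigma_s<t/e$, the last sum is at most $e^{-t}\sum_{j\ge t}t^j/j!<1$, a contradiction. ∎

In particular, one number controls both optima:

$$\sigma_{p+1}/e\;\le\;R_p(X)\;\le\;E_p(X)\;\le\;(p+1)^2\,\sigma_{p+1}. \tag{1}$$

## 4 The learning algorithm

It remains to sample a regular minor of a prescribed order. For $\lambda>0$, let $\pi_\lambda$ give each regular minor of order $j$ a probability proportional to $\lambda^j$. This is the distribution of Fact 2, with weight $\lambda$ on the columns of $X$ and weight 1 on the unit vectors. Let $s=p+t-1$. The algorithm is as follows.

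1. If $\operatorname{rank}X\le s$, return the skeleton autoencoder of a regular minor of maximal order. Its distortion is zero.
2. For each $\lambda=(1+1/n)^i/(nm)\le 2n^2$, with $i=0,1,\dots$, run the chain of Fact 2 independently $300(n+1)$ times. Start each run at the empty minor, and take $\eta=1/(60(n+1))$.
3. Among the empty minor and the sampled minors of order $s$, return the one whose skeleton autoencoder has the least distortion.

*Proof of Theorem 1(1)* The empty minor has probability at least $2^{-(n+m)}(2n^2)^{-n}$, so each run takes $O(n(m+n\log n))$ steps. Each step requires at most $n+m$ rank computations, and there are $O(n\log(nm))$ values of $\lambda$. The number of operations is thus polynomial. Over a finite field or over $\mathbb Q$, so is the bit complexity.

Assume $\operatorname{rank}X>s$, and let $\lambda_0=1/\sigma_{s+1}$. Every autoencoder with $s$ hidden units has distortion at least 1, so Lemma 1 gives $\lambda_0\le(s+1)^2\le n^2$. Monotonicity gives $\lambda_0\ge1/(nm)$. Hence some $\lambda$ in step 2 satisfies $\lambda_0\le\lambda\le(1+1/n)\lambda_0$.

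By monotonicity again, the sequence $N_j\lambda_0^j$ attains its maximum at $j=s$. Consequently

$$\sum_{j=0}^nN_j\lambda^j\le e\sum_{j=0}^nN_j\lambda_0^j\le e(n+1)N_s\lambda^s .$$

A sample from $\pi_\lambda$ therefore has order $s$ with probability at least $1/(e(n+1))$. Given this event, it is uniform. By Lemma 1 and Theorem 2(3), its conditional expected distortion is at most

$$(p+t)^2\sigma_{p+t}\le\frac{e(p+t)^2}{t}R_p(X).$$

By Markov's inequality, a sample has order $s$ and meets the required bound with probability at least

$$\frac{1-e/3}{e(n+1)}>\frac1{30(n+1)}.$$

Each run with this $\lambda$ thus succeeds with probability at least $1/(60(n+1))$. All of them fail with probability at most $e^{-5}<0.01$. ∎

## 5 The complexity of approximating linear autoencoders over finite fields

Throughout this section, $\mathbb F$ is a fixed field with $q$ elements and $\overline{\mathbb F}$ is its algebraic closure. We place one hard regression problem in both the rows and the columns of $X$, so that the two gaps multiply. To handle additional hidden units, we need many regression targets that share one design matrix.

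For a single binary target, polynomial hardness was obtained in [17] and raised to an almost linear factor by Song [21] (see also [14]). From that work we take the idea of constraining the power sums of sparse tables and decoding them through Hankel matrices. Our tables use the Parvaresh–Vardy encoding [18], with parameters like those in [15]. We give a complete proof of the version with many targets, and claim no novelty for the case of one target.

### 5.1 Tables and their moments

Let $D$ be a fixed integer and $v$ a large integer. Put

$$h=v^D,\qquad H=h^D,\qquad K=\lfloor H/(2q)\rfloor .$$

Let $\mathbb E$ be the smallest extension of $\mathbb F$ whose size $Q$ is at least $4Dhv$. Let $\mathbb L=\mathbb E(\theta)$ have degree $2v$ over $\mathbb E$. Since the characteristic is fixed, these fields can be constructed deterministically in time polynomial in $v$ [20].

Each $y\in\mathbb L$ equals $f_y(\theta)$ for a unique polynomial $f_y$ over $\mathbb E$ of degree less than $2v$. By Lagrange interpolation, there are $\kappa_\alpha\in\mathbb L$ such that $g(\theta)=\sum_{\alpha\in\mathbb E}\kappa_\alpha g(\alpha)$ whenever $\deg g<Q$. For $\omega\in\mathbb E^D$ and an integer $0\le j<H$ with digits $j_0,\dots,j_{D-1}$ in base $h$, write $\omega^{[j]}=\prod_a\omega_a^{j_a}$. We use the convention $0^0=1$.

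A *table* is a function $x:\mathbb E\times\mathbb E^D\to\mathbb F$. It defines an $H\times H$ matrix over $\mathbb L$ by

$$M(x)_{ij}=\sum_{\alpha,\omega}x(\alpha,\omega)\,\kappa_\alpha\,\omega^{[i]}\omega^{[j]}\qquad(0\le i,j<H).$$

Each nonzero entry of $x$ contributes a matrix of rank at most one, so $\operatorname{rank}M(x)\le wt(x)$.

The table is *admissible* if there are elements $\mu_j$, called its *moments*, with $M(x)_{ij}=\mu_{i+j}$ and with $\mu_{qj}=\mu_j^q$ whenever $qj<H$. These are homogeneous $\mathbb F$-linear conditions on $x$. For a polynomial $g(\xi)=\sum g_j\xi^j$ over $\mathbb L$ of degree less than $H$, write $x\langle g\rangle=\sum g_j\mu_j$. Finally, let $\phi(y)=y^{|\mathbb L|}$ for $y\in\overline{\mathbb F}$.

**Lemma 2** (a) *For each $y\in\mathbb L$ there is an admissible table $[y]$ of weight $Q$ with moments $\mu_j=y^j$.*

(b) *Let $x$ be admissible with $wt(x)\le K$. There is a function $u:\overline{\mathbb F}\to\mathbb F$, supported on at most $wt(x)$ points, such that $u\circ\phi=u$ and $\mu_j=\sum_yu(y)y^j$ for all $j<H$.*

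*Proof* (a) For each $\alpha\in\mathbb E$, place a 1 at $(\alpha,\omega)$, where $\omega_a=f_{y^{h^a}}(\alpha)$ for $0\le a<D$. Set all other entries to zero. The polynomial $g=\prod_a (f_{y^{h^a}})^{i_a+j_a}$ has degree less than $4Dhv\le Q$. Hence

$$M([y])_{ij}=\sum_\alpha\kappa_\alpha g(\alpha)=g(\theta)=y^{i+j}.$$

(b) For some $s\le wt(x)$, column $s$ of $M(x)$ is a linear combination of columns $0,\dots,s-1$. So $\mu_0,\dots,\mu_{H-1}$ are the first terms of an infinite sequence $(\nu_j)$ in $\mathbb L$ that satisfies a monic linear recurrence of order $s$. If $s=0$, take $u=0$. Otherwise write $\nu_j=a^{\top}P^jb$, where $P$ is an $s\times s$ companion matrix.

The sequences $(\nu_{qj})$ and $(\nu_j^q)$ each satisfy a monic recurrence of order $s$, so their difference satisfies one of order $2s$. Its first $2s$ terms vanish by admissibility, since $2qs\le H$. Thus $\nu_{qj}=\nu_j^q$ for all $j$.

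Let $r\ge s$ be a power of $q$. The $r$-th power of each Jordan block of $P$ is scalar, so $P^r$ is diagonalizable over $\overline{\mathbb F}$. Hence $\nu_j^r=\nu_{rj}=a^\top(P^r)^jb$ is a linear combination of at most $s$ geometric sequences. Taking $r$-th roots is an automorphism of $\overline{\mathbb F}$. It gives

$$\nu_j=\sum_yu(y)y^j\qquad(j\ge0)$$

for some $u:\overline{\mathbb F}\to\overline{\mathbb F}$ supported on at most $s$ points.

By the Vandermonde determinant, such a representation is unique. Comparing the representations of $\nu_j^q$ and $\nu_{qj}$ gives $u(y)^q=u(y)$, so $u$ takes its values in $\mathbb F$. Comparing those of $\phi(\nu_j)$ and $\nu_j$ then gives $u\circ\phi=u$. ∎

### 5.2 Linear regression with many targets

**Theorem 3** (Regression with many targets) *Fix $\delta>0$ and $c_0>0$. From a 3-CNF formula $\Phi$, one can compute in polynomial time integers $K$ and $k$ with $K\le k\le K^{1+\delta}$, where $K$ exceeds any prescribed constant. Given in addition a positive integer $T\le K^{c_0}$, one can in polynomial time either conclude that $\Phi$ is unsatisfiable, or construct a matrix $Y$ with $T$ columns and a matrix $G$ with $k$ columns such that:*

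(a) *The columns of $[Y\ G]$ are linearly independent.*

(b) *If $\Phi$ is satisfiable, then $Y=GS+Z$ for some $S$ and $Z$, where each column of $Z$ has weight at most $K^\delta$.*

(c) *If $\Phi$ is unsatisfiable, then $wt(Yc+Gb)>K$ for all $c\ne0$ and all $b$.*

*Proof* By padding, assume that $\Phi$ has $v$ variables and at most $v$ clauses, with $v$ large. Use the notation of Sect. 5.1, and put $k=(4v+1)Q^{D+1}$. Then

$$K=\Theta(v^{D^2}),\qquad k=\Theta(v^{D^2+2D+2}),\qquad 1+(2v+1)Q=\Theta(v^{D+2}).$$

Choose $D$ so that $(2D+2)/D^2<\delta$. For large $v$, we then have $K\le k\le K^{1+\delta}$, $1+(2v+1)Q\le K^\delta$, and $T\le q^v$.

*Construction.* Fix a basis $\beta_1,\beta_2,\dots$ of $\mathbb L$ over $\mathbb F$. Its coordinate functions have the form $z_a(y)=\operatorname{Tr}(\beta_a^*y)$, where $\operatorname{Tr}$ is the trace from $\mathbb L$ to $\mathbb F$. Let $V$ be the $\mathbb F$-span of $\beta_1,\dots,\beta_v$. Choose distinct points $\iota_1,\dots,\iota_T$ in the $\mathbb F$-span of $\beta_{v+1},\dots,\beta_{2v}$.

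To the literal $\ell$ asserting that variable $a$ has value $b\in\{0,1\}$, associate the polynomial

$$g_\ell(\xi)=(\xi^q-\xi)/\beta_a^*+b\beta_a .$$

The map $\xi\mapsto\xi^q-\xi$ sends $\mathbb L$ onto the kernel of the trace. Hence

$$g_\ell(\mathbb L)=\{y\in\mathbb L: z_a(y)=b\}. \tag{2}$$

The unknowns are a vector $c\in\mathbb F^T$, admissible tables $x_0,\dots,x_v$, and an admissible table $x_{C,\ell}$ for each literal $\ell$ of each clause $C$. For $0\le j<2K$ we require

$$x_0\langle \xi^j\rangle=\sum_{i=1}^Tc_i\,\iota_i^{\,j}+\sum_{a=1}^v x_a\big\langle(\xi+\beta_a)^j-\xi^j\big\rangle, \tag{3}$$

$$x_0\langle \xi^j\rangle=\sum_{\ell\in C}x_{C,\ell}\big\langle g_\ell(\xi)^j\big\rangle\qquad\text{for every clause }C. \tag{4}$$

All degrees are less than $2qK\le H$. This is a homogeneous linear system over $\mathbb F$ of polynomial size.

The tables have at most $k$ entries in all, so the solutions with $c=0$ form a space of dimension at most $k$. Append unconstrained coordinates to make this dimension exactly $k$, and let the columns of $G$ be a basis of the space. Let column $i$ of $Y$ be any solution in which $c$ is the $i$-th unit vector. If some such solution does not exist, declare $\Phi$ unsatisfiable, as justified by the next paragraph. The coordinates of $c$ are part of every solution vector, so (a) holds.

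*Proof of (b).* Let $(b_1,\dots,b_v)\in\{0,1\}^v$ satisfy $\Phi$, and let $c$ be the $i$-th unit vector. Put $y_0=\iota_i$ and $y_a=y_{a-1}+b_a\beta_a$. Take $x_0=[y_v]$ and $x_a=b_a[y_{a-1}]$ for $a\ge1$. Then (3) holds by telescoping.

In each clause $C$ choose a true literal $\ell$. By (2), there is $y'\in\mathbb L$ with $g_\ell(y')=y_v$. Take $x_{C,\ell}=[y']$, and set all remaining tables and coordinates to zero. Then (4) holds. This solution has weight at most $1+(2v+1)Q\le K^\delta$, and it differs from column $i$ of $Y$ by a solution with $c=0$.

*Proof of (c).* Suppose that a solution has weight at most $K$ and that $c_i\ne0$ for some $i$. We show that $\Phi$ is satisfiable. Let $u_a$ and $u_{C,\ell}$ be the functions given by Lemma 2(b).

Equation (3), and Eq. (4) for each clause, each state that a function supported on at most $2K$ points has vanishing moments of orders $0,\dots,2K-1$. Such a function is zero, by the Vandermonde determinant. Hence, for every $y\in\overline{\mathbb F}$,

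$$u_0(y)=\sum_{i'}c_{i'}\mathbf 1_{y=\iota_{i'}}+\sum_{a=1}^v\big(u_a(y-\beta_a)-u_a(y)\big), \tag{5}$$

$$u_0(y)=\sum_{\ell\in C}\ \sum_{y':\,g_\ell(y')=y}u_{C,\ell}(y')\qquad\text{for every clause }C. \tag{6}$$

Summing (5) over the coset $\iota_i+V$ gives $\sum_{y\in\iota_i+V}u_0(y)=c_i\ne0$. So we can fix $y\in\mathbb L$ with $u_0(y)\neq0$. Every clause then has a literal $\ell$ whose inner sum in (6) is nonzero.

The set $g_\ell^{-1}(y)$ is a coset of $\mathbb F$ in $\overline{\mathbb F}$. The map $\phi$ preserves this coset and acts on it as a translation by an element of $\mathbb F$. If that element were nonzero, the size of every orbit would equal the characteristic. Since $u_{C,\ell}$ is constant on orbits, the inner sum would vanish. The translation is therefore trivial, so $g_\ell^{-1}(y)\subseteq\mathbb L$ and $y\in g_\ell(\mathbb L)$.

Set variable $a$ to 1 if $z_a(y)=1$, and to 0 otherwise. By (2), this assignment satisfies every clause. ∎

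### 5.3 Linear autoencoders

*Proof of Theorem 1(2)* Apply Theorem 3 with $\delta=\epsilon/5$ and with $c_0$ large in terms of $\tau$ and $\delta$. Let

$$p=2k,\qquad t=\lceil p^\tau\rceil,\qquad T=2t-1,\qquad \Lambda=K\max(K,t).$$

If $\Phi$ is found to be unsatisfiable, output a fixed negative instance. Otherwise let $W$ be the $\Lambda k\times k$ matrix formed by stacking $\Lambda$ copies of $\mathrm{Id}_k$, and put

$$X=\begin{pmatrix}YY^\top&GW^\top\\ WG^\top&0\end{pmatrix}
=\begin{pmatrix}Y&0&G\\0&W&0\end{pmatrix}U,
\qquad
U=\begin{pmatrix}Y^\top&0\\G^\top&0\\0&W^\top\end{pmatrix}. \tag{7}$$

By Theorem 3(a), the left factor has independent columns and $U$ has independent rows. So the rows of $U$ form a basis of the row space of $X$.

*Satisfiable case.* Write $Y=GS+Z$ as in Theorem 3(b). Then

$$L:=X-\begin{pmatrix}ZZ^\top&0\\0&0\end{pmatrix}
=\begin{pmatrix}G\\0\end{pmatrix}\begin{pmatrix}SY^\top&W^\top\end{pmatrix}
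+\begin{pmatrix}ZS^\top\\W\end{pmatrix}\begin{pmatrix}G^\top&0\end{pmatrix}$$

has rank at most $2k=p$. The rows of $(Z^\top\ 0)$ lie in the row space of $U$, so the rows of $L$ lie in that of $X$. Thus $L$ is the output of a linear autoencoder. Since $ZZ^\top$ is a sum of $T$ matrices of weight at most $K^{2\delta}$,

$$E_p(X)\le w:=2tK^{2\delta}.$$

*Unsatisfiable case.* We claim that $E_{p+t-1}(X)\ge\Lambda$. Suppose instead that $L=ABX$ has rank at most $2k+t-1$ and that $\Delta=X-L$ has weight less than $\Lambda$.

Every row of $\Delta$ is a combination of rows of $U$. None of these combinations involves the block $(0\ W^\top)$, since that alone would contribute weight at least $\Lambda$. The top block of rows of $\Delta$ therefore equals $(P\ \ P'\ \ 0)\,U$ for some matrices $P$ and $P'$.

The bottom of $X$ consists of $\Lambda$ copies of $(G^\top\ 0)$, and at least one copy is reproduced in $L$ without error. Writing this copy and the top rows of $L$ in the basis $U$, we get from (7)

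$$2k+t-1\ \ge\ \operatorname{rank}\begin{pmatrix}Y-P&-P'&G\\0&\mathrm{Id}_k&0\end{pmatrix}=k+\operatorname{rank}\,[\,Y-P\ \ G\,].$$

The matrix $[Y-P\ \ G]$ has $2t-1+k$ columns, so its kernel has dimension at least $t$. Each kernel vector $(c,b)$ satisfies

$$Pc=Yc+Gb .$$

This has two consequences. First, $[Y\ G]$ is injective, so $\operatorname{rank}P\ge t$. Second, a nonzero kernel vector has $c\ne0$, because $G$ is injective, and then $wt(Pc)>K$ by Theorem 3(c). Hence $P$ has at least $\max(K,t)$ nonzero rows.

By Theorem 3(c) again, each nonzero row of $P$ gives a row of $\Delta$ of weight greater than $K$. Thus $wt(\Delta)\ge K\max(K,t)=\Lambda$. This contradiction proves the claim.

*The gap.* Since $K\le p\le2K^{1+\delta}$, for large $K$ we have

$$\frac{\Lambda}{w}=\frac{\gamma(K,t)}{2K^{2\delta}}\ \ge\ \frac{\gamma(p,t)}{8K^{4\delta}}\ >\ p^{-\epsilon}\gamma(p,t).\qquad∎$$

For $t=1$ the matrix (7) has rank $p+1$. The full quadratic gap thus appears when a single dimension has to be removed from the data.

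## 6 The complexity of approximating rigidity

The preceding proof uses the linearity of the encoder to place the rows of $\Delta$ in the row space of $X$. For unrestricted encoders we obtain the same bound from an average-case assumption.

**Assumption** (Learning parity with low noise) Let $G$ be a uniform $32k\times k$ matrix over GF(2), let $b$ be a uniform vector, and let $z$ have independent entries equal to 1 with probability $k^{\delta-1}$. For every fixed $0<\delta\le1/2$, no randomized polynomial time algorithm distinguishes $(G,Gb+z)$ from a uniform pair with inverse polynomial advantage.

Assumptions of this kind with $\delta=1/2$ go back to [1]. See [7] for what is known at much lower noise rates.

**Theorem 4** (Rigidity over GF(2)) *Fix $0<\epsilon<1$ and a rational $0\le\tau\le1$, and let $t=\lceil p^\tau\rceil$. Under the assumption above, no randomized polynomial time algorithm finds with probability $0.99$, for every binary $X$ and every $p$, a matrix $L$ of rank at most $p+t-1$ with $wt(X-L)\le p^{-\epsilon}\gamma(p,t)R_p(X)$.*

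*Proof* Let $\delta=\epsilon/3$, $n=32k$, $p=2k$, and $s=p+t$. Note that $s\le n/8$. Take independent uniform $n\times k$ matrices $G_1,G_2,F_1,F_2$. For $n\times t$ matrices $Y_1$ and $Y_2$, put

$$U=[Y_1\ G_1\ F_2],\qquad V=[Y_2\ F_1\ G_2],\qquad X=UV^\top .$$

In the *planted* case, $Y_i=G_iS_i+Z_i$, where $S_i$ is uniform and $Z_i$ is noise of rate $k^{\delta-1}$. In the *uniform* case, the $Y_i$ are uniform. Replacing their $2t$ columns one at a time shows that, under the assumption, the two cases cannot be distinguished with constant advantage.

In the planted case,

$$X-Z_1Z_2^\top=G_1(S_1Y_2^\top+F_1^\top)+(Z_1S_2^\top+F_2)G_2^\top$$

has rank at most $p$. With probability $1-o(1)$, all columns of $Z_1$ and $Z_2$ have weight at most $64k^\delta$. Then $R_p(X)=O(tk^{2\delta})$, and the algorithm would return a matrix of rank less than $s$ at distance $o(n^2)$ from $X$. It therefore suffices to show that, in the uniform case, $R_{s-1}(X)>\alpha^2n^2$ with probability $1-o(1)$, where $\alpha=1/100$.

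We use a property of random codes similar to one in [16]. Consider pairs $(I,\mathcal W)$, where $I$ is a set of at least $(1-\alpha)n$ rows, and $\mathcal W\subseteq\mathbb F_2^I$ is a subspace of dimension $\rho\le2s$ spanned by vectors of weight at most $\alpha n$. The binary entropy of $\alpha$ is below $0.09$, so for each $\rho$ there are at most $2^{0.09n(\rho+1)}$ pairs.

Let $d=\max(1,\lceil\rho/2\rceil)$, so that $d\ge(\rho+1)/3$. The probability that $U_{I,*}$ maps some $d$ independent vectors into $\mathcal W$ is at most

$$2^{sd}\,2^{-(|I|-\rho)d}\le2^{-nd/2}\le 2^{-n(\rho+1)/6}.$$

By the union bound, with probability $1-o(1)$ this happens for no pair. Then every such $U_{I,*}$ has rank $s$ (take $\rho=0$), and its column space meets every such $\mathcal W$ in dimension at most $\rho/2$. The same holds for $V$.

Suppose now that $wt(\Delta)\le\alpha^2n^2$ and $\operatorname{rank}(X-\Delta)<s$. Keep the rows $I$ and the columns $J$ in which $\Delta$ has weight at most $\alpha n$. At most $\alpha n$ of each are lost. The matrix $\Delta_{I,J}$ has some rank $\rho\le2s$, and can be written as $P_1P_2^\top$ with $\rho$ columns in each factor. The column spaces of $P_1$ and $P_2$ are spanned by vectors of weight at most $\alpha n$. Hence both factors in

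$$(X-\Delta)_{I,J}=[U_{I,*}\ \ P_1]\,[V_{J,*}\ \ P_2]^\top$$

have rank at least $s+\rho/2$. By Sylvester's inequality, the product has rank at least $2(s+\rho/2)-(s+\rho)=s$, a contradiction. ∎

## 7 Discussion and conclusion

### 7.1 Comparison with the Euclidean case

Several features of real linear autoencoders listed in [4] have counterparts here. The numbers $\sigma_s$ play the role of the eigenvalues of the covariance matrix. They are invariant under transposition of $X$, and under permutations and nonzero scalings of its rows and columns. Every skeleton autoencoder satisfies $BA=\mathrm{Id}$, so it is a projection and recycling its output changes nothing.

The $\sigma_s$ are also unchanged when the field is extended. By (1), allowing both a larger field and a nonlinear encoder reduces the distortion by a factor of at most $e(p+1)^2$.

### 7.2 Open questions

Three questions remain.

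1. Can the algorithm be made deterministic?
2. Is it NP-hard to approximate rigidity within $p^{2-\epsilon}$? Theorem 4 gives this exponent only under an average-case assumption.
3. Is the exponent 2 optimal over $\mathbb Q$ and $\mathbb R$? The algorithm works over these fields, but our lower bounds concern finite fields only.
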